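# How Long to a Compromise? Pareto Efficiency in Random Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study games with independent uniform payoffs in which any player can force a commonly known disagreement outcome. We determine, up to a factor polylogarithmic in the number of action profiles, the expected communication needed to reach a Pareto efficient and individually rational distribution without error. With two actions besides exit and a fixed common disagreement payoff $v<1$, it is polynomial in the number of players if $v\le 1/2$ and exponential if $v>1/2$, and we find the exact exponent.

## 1 Introduction

There is a quick way to a Pareto efficient outcome: let one player choose his favorite action profile. Babichenko [2] made this observation. He then proved that if the outcome must also be individually rational, players who know only their own payoffs need exponentially many periods in the worst case. We ask what lies between these two facts. How much can the players demand, in a typical game, before a compromise becomes slow? And must a quick efficient procedure favor one player?

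Communication complexity was brought to the study of uncoupled dynamics by Conitzer and Sandholm [5] and by Hart and Mansour [9], whose method [2] follows. Segal [13] showed, in a two-player coordination problem, that improving on authority can take exponential communication. For independent inputs, the closest results concern set disjointness (Babai, Frankl and Simon [1]; Dershowitz, Oshman and Roth [6]) and finding a common element of random sets (Wang, Yang and Zhang [15]; Huang et al. [11]). In our terms they ask for a single profile that everyone accepts. They do not settle our question, because a lottery may be acceptable to everyone although none of its profiles is, and because its efficiency must be verified as well.

We take the games with an exit action from [2, Theorem 4] and draw the payoffs at the $N$ profiles without exit independently and uniformly from $[0,1]$. The individually rational levels are $1-1/N\ge v^1\ge\dots\ge v^n\ge0$. We prove that the expected communication needed to reach an efficient and individually rational distribution without error is, up to a factor polynomial in $\log N$ and an additive constant,

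$$T=\min\Big\{(1-v^1)N,\ \exp\sum_{i=2}^n I(v^i)\Big\}.$$

Here $I$ is the upper-tail rate function of the uniform distribution, which vanishes on $[0,1/2]$. As in [15], the most demanding player drops out of the exponent. Unlike the search for a single profile, the problem has a threshold. A player can insist at almost no cost on the payoff $1/2$ that he expects from random play, while higher demands multiply the cost.

We also show that quick efficient procedures are nearly dictatorial in random games. If a procedure uses $C$ bits on average and is always efficient, the expected number of profiles that the best-served player prefers to its outcome is at most $C+1$. Yet without exit, the average player expects at most $1/2+O(\sqrt{\log(C+2)/n})$.

## 2 Preliminaries

We follow the notation of [2]. There are $n\ge2$ players, $A=A^1\times\dots\times A^n$ is the set of action profiles, and the payoff functions $u^i$ are extended linearly to $\Delta(A)$. A distribution $s\in\Delta(A)$ is *Pareto optimal* ($PO$) if no distribution is strictly better for all the players. It is *individually rational* ($IR$) if $u^i(s)\ge\max_{a^i}\min_{a^{-i}}u^i(a^i,a^{-i})$ for all $i$. We write $PIR=PO\cap IR$.

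Fix finite sets $B^i$ with at least two elements each, and put

$$B=B^1\times\dots\times B^n,\qquad N=|B|,\qquad \ell=\lceil\log_2N\rceil\ge n .$$

In the *random game* $\mathcal G$ we have $A=B$, and the $nN$ payoffs $u^i(a)$ are independent and uniform on $[0,1]$.

Let $v$ be a commonly known vector with $1-1/N\ge v^1\ge\dots\ge v^n\ge0$. The *random game with exit* $\mathcal G(v)$ gives each player one more action, called exit, and sets $u(a)=v$ for all $a\notin B$. Player $i$ can secure $v^i$ by exiting, and any opponent can hold him to $v^i$. Hence his individually rational level is exactly $v^i$.

### 2.1 Communication Complexity

In a *procedure* the players broadcast bits. The bits sent so far determine who speaks next, whether the procedure stops, and the distribution $s$ that it reaches when it stops. Each bit is a measurable function of the earlier bits and of the speaker's own payoffs. A procedure must stop with probability one.

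A *$PO$-procedure* reaches a $PO$ distribution whenever it stops, and likewise for $PIR$. Let $ECC(v)$ be the infimum of the expected number of bits over all $PIR$-procedures for $\mathcal G(v)$. One period of play can carry a bit and can be described in $O(\ell)$ bits, so counting periods changes this quantity by a factor $O(\ell)$.

We use two standard facts. First, the games that produce a given transcript $\pi$ form a product set $R^1\times\dots\times R^n$, where $R^i$ is a set of payoff functions of player $i$. Second, transcripts are prefix-free. Therefore, if $C=\mathbb E|\pi|$ is the expected number of bits,

$$\sum_\pi2^{-|\pi|}\le1,\qquad \mathbb E\ln\frac1{\mathbb P(\pi)}\le C\ln 2. \tag{1}$$

### 2.2 The Rate Function

For $x\in[0,1)$ let

$$\Lambda(\theta)=\ln\int_0^1e^{\theta z}dz,\qquad I(x)=\sup_{\theta\ge0}\,[\theta x-\Lambda(\theta)].$$

**Claim 1**

*(a) $I=0$ on $[0,1/2]$. For $0<\delta<1/2$ we have $I(1/2+\delta)\ge6\delta^2$, and $I(1/2+\delta)\sim6\delta^2$ as $\delta\to0$.*

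*(b) The supremum is attained at some $\theta$ for which the density $g_x(z)=e^{\theta z-\Lambda(\theta)}$ on $[0,1]$ satisfies $g_x\le 2/(1-x)\le 2e^{1+I(x)}$.*

*(c) $I(1-\gamma c)\le I(1-c)+\ln(1/\gamma)$ for $\gamma,c\in(0,1]$.*

**Proof.** Part (a) follows from $\theta/2\le\Lambda(\theta)\le\theta/2+\theta^2/24$ and $\Lambda''(0)=1/12$.

Since $\Lambda'(\theta)>1-1/\theta$, the supremum is attained at some $\theta\le1/(1-x)$. Also $e^{\theta-\Lambda(\theta)}\le1+\theta$. This gives the first inequality in (b). Next,

$$e^{-I(1-c)}=\inf_{\theta>0}e^{\theta c}\,\frac{1-e^{-\theta}}{\theta}.$$

Taking $\theta=1/c$ gives $e^{-I(1-c)}\le ec$, which is the second inequality in (b). For (c), apply this formula to $\gamma c$ and use $1-e^{-\theta}\ge1-e^{-\gamma\theta}$. ■

Throughout, we write

$$b^i=1-v^i,\qquad b=b^1\ge 1/N,\qquad J=\sum_{i=2}^nI(v^i),\qquad T=\min\{bN,e^J\}.$$

## 3 The Results

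We begin with efficiency alone. The next claim is a simple case of Segal's budget-set description of verification [14].

**Claim 2** *Let $\pi$ be a transcript of a $PO$-procedure, with product set $R^1\times\dots\times R^n\neq\varnothing$ and outcome $s$. Then $B$ can be partitioned into sets $D^1,\dots,D^n$ such that $u^i(a)\le u^i(s)$ for all $a\in D^i$ and all $u^i\in R^i$.*

**Proof.** If some $a$ can be assigned to no player, choose for each $i$ a function $u^i\in R^i$ with $u^i(a)>u^i(s)$. The resulting game has transcript $\pi$, and in it $a$ dominates $s$. ■

**Theorem 3** *Consider a $PO$-procedure for $\mathcal G$ or $\mathcal G(v)$ that uses $C$ bits in expectation. Let $k^i$ be the number of $a\in B$ with $u^i(a)>u^i(s)$. Then $\mathbb P(\min_ik^i\ge|\pi|+x)\le e^{-x}$ for every integer $x\ge0$. In particular,*

$$\mathbb E\min_ik^i\le C+1 .$$

**Proof.** Fix a transcript $\pi$, its partition from Claim 2, and an integer $k\le N$. If the transcript is $\pi$ and $\min_ik^i\ge k$, then for every $i$ the $k$ best profiles of player $i$ in $B$ all lie outside $D^i$. Unconditionally, the sets of $k$ best profiles are independent uniformly random $k$-subsets of $B$. So this event has probability at most

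$$\prod_i(1-|D^i|/N)^k\le e^{-k}.$$

For $k>N$ the event is empty. Take $k=|\pi|+x$ and sum over $\pi$ using (1). The bound on the expectation follows from $\sum_{x\ge1}e^{-x}<1$. ■

Thus some player is served very well. To see what is left for the others, we bound how far a procedure can bias the payoffs at the profiles it selects. The following lemma is a variant of the distributed data processing inequality of Braverman et al. [3], and inequality (2) in its proof is due to Jayram [12]. We include the whole argument.

**Lemma 4** *Let $g_1,\dots,g_n$ be probability densities on $[0,1]$ bounded by $L$. Every procedure for $\mathcal G$ or $\mathcal G(v)$ that uses $C$ bits in expectation satisfies*

$$\mathbb E\sum_{a\in B}s(a)\prod_{i=1}^ng_i(u^i(a))\le2+5LC.$$

**Proof.** Put $M_{i,a}=\mathbb E[g_i(u^i(a))\mid\pi]$ and $Z_a=\prod_iM_{i,a}$. Given $\pi$, the players' payoff functions are independent, so the left side equals $\mathbb E\sum_as(a)Z_a$.

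We first show that for each $a$,

$$\mathbb E(\sqrt{Z_a}-1)^2\le3.5\sum_i\mathbb E(\sqrt{M_{i,a}}-1)^2. \tag{2}$$

By adding factors equal to $1$, we may assume for this step that $n$ is a power of two. For a set $S$ of players let $f_S=\prod_{i\in S}\sqrt{M_{i,a}}$. Conditional independence gives $\mathbb Ef_S^2=1$. Hence for disjoint $S,S'$ we have, in the $L^2$ norm,

$$\|f_S-f_{S'}\|^2=2-2\,\mathbb Ef_{S\cup S'}=\|f_{S\cup S'}-1\|^2.$$

Let $\varphi(k)$ be the average of $\|f_S-1\|^2$ over sets of size $k$. Partition the players at random into $m=n/k\ge2$ blocks $S_j$ of size $k$. Apply the inequality $\sum_{j<j'}\|w_j-w_{j'}\|^2\le m\sum_j\|w_j\|^2$ to $w_j=f_{S_j}-1$ and average. This gives $\varphi(2k)\le\frac{2m}{m-1}\varphi(k)$. Iterating yields (2), since $\prod_{j\ge1}(1-2^{-j})^{-1}<3.5$.

Next let $p_{i,a}$ be the density of $u^i(a)$ given $\pi$. The triangle inequality in $L^2[0,1]$ and the inequality $p\ln p\ge2p-2\sqrt p$ give

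$$(\sqrt{M_{i,a}}-1)^2\le\int g_i\,(\sqrt{p_{i,a}}-1)^2\le L\int p_{i,a}\ln p_{i,a}.$$

Given $\pi$, the game is uniform on a set of volume $\mathbb P(\pi)$. By subadditivity of entropy, $\sum_{i,a}\int p_{i,a}\ln p_{i,a}\le\ln(1/\mathbb P(\pi))$. Finally, $Z_a\le2+2(\sqrt{Z_a}-1)^2$. Together with (1) and (2), this gives

$$\mathbb E\sum_as(a)Z_a\le2+7LC\ln2\le2+5LC. \qquad ■$$

**Theorem 5** *Consider any procedure for $\mathcal G$ that uses $C$ bits in expectation, and let $W=\mathbb E\,\frac1n\sum_iu^i(s)$. Then $(n-1)I(W)\le\ln(2+28C)$. In particular,*

$$W\le\frac12+\sqrt{\frac{\ln(2+28C)}{6(n-1)}}.$$

**Proof.** Use Lemma 4 with the density $g_W$ of Claim 1(b) for every player. By Jensen's inequality the left side is at least $e^{nI(W)}$. The right side is at most $e^{I(W)}(2+28C)$. Claim 1(a) gives the second statement. ■

We now require individual rationality as well. The two terms in $T$ are the cost of finding an agreement and the cost of ruling one out.

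**Theorem 6** $ECC(v)\ge(T-2)/29$.

**Proof.** Consider a $PIR$-procedure that uses $C$ bits in expectation.

Suppose that $s\in IR$ and $s(B)>0$. Since exit pays exactly $v$, the conditional distribution $s'=s(\cdot\mid B)$ also satisfies $u^i(s')\ge v^i$ for all $i$. By Jensen's inequality,

$$\sum_{a\in B}s'(a)\prod_ig_{v^i}(u^i(a))\ge e^{I(v^1)+J}.$$

Apply Lemma 4 to the procedure that reaches $s'$ instead of $s$ whenever $s(B)>0$. By Claim 1(b) we may take $L=2/b\le2e^{1+I(v^1)}$. We obtain

$$\mathbb P\big(s\in IR\text{ and }s(B)>0\big)\le(2+28C)\,e^{-J}. \tag{3}$$

Now let $\pi$ be a transcript with $s(B)=0$, so that $u(s)=v$. By Claim 2, there are $N$ specified payoffs that are at most $v^1$ in every game with this transcript. Hence $\mathbb P(\pi)\le(v^1)^N\le e^{-bN}$, and (1) gives $\mathbb P(s(B)=0)\le C/(bN)$.

The two probabilities add up to one, so $1\le(2+29C)/T$. ■

## 4 Upper bound

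We show that Theorem 6 is tight up to a factor polynomial in $\log N$, for all $n$, $B$ and $v$ as in Section 2.

**Theorem 7** $ECC(v)=O(n^5\ell^4\,T)$, *where the implied constant is absolute.*

It is convenient to work with the *losses* $y^i(a)=1-u^i(a)$, which are uniform on $[0,1]$ for $a\in B$. Individual rationality means $y^i(s)\le b^i$ for all $i$.

**The procedure.** At stage $t=1,2,\dots$ put $h_t=2^t/N$ and $\varepsilon_t=2^{-t-7n\ell}$.

1. Player 1 announces the list $B_t=\{a\in B:y^1(a)\le h_t\}$.
2. For each $a\in B_t$, each player announces a dyadic interval of length $\varepsilon_t$ that contains his loss at $a$.
3. If some distribution is $PIR$ in every game consistent with these announcements, the players choose one by a fixed rule and stop.

The procedure is correct whenever it stops. Reading a list from the top until the unread part cannot matter is the idea of the threshold algorithm of Fagin, Lotem and Naor [8]. With lotteries there is a further difficulty: a profile far down the list may still matter, because it can be given a small weight. We must also obtain exact efficiency from finitely many digits.

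We deal with the digits first. Let $d=n(n+1)$, let $e_i$ be the unit vectors of $\mathbb R^n$, and consider the following vectors in $\mathbb R^{n+1}$:

$$(1,y(a))\ \ (a\in B),\qquad(1,h_te_1),\qquad(0,e_i)\ \ (i=1,\dots,n). \tag{4}$$

The vector $h_te_1$ is a lower bound on the losses at any unlisted profile. Call the game *stable at stage $t$* if the sign ($+$, $0$ or $-$) of the determinant of any $n+1$ vectors in (4) is unchanged whenever each loss is moved by at most $\varepsilon_t$.

**Lemma 8** *The game is stable at stage $t$ with probability at least $1-2^{-t}/N$.*

**Proof.** Each determinant is a polynomial $f$ in at most $d$ of the losses, of degree at most one in each. We may assume $f\not\equiv0$, so $f\ne0$ almost surely. Put $\delta=2d\varepsilon_t$.

For each nonempty set $S$ of variables, fix one variable $x\in S$. The derivative $\partial_{S\setminus\{x\}}f$ is affine in $x$ with slope $\partial_Sf$. Conditioning on the other variables gives

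$$\mathbb P\big(|\partial_{S\setminus\{x\}}f|<\delta|\partial_Sf|\big)\le2\delta.$$

So with probability at least $1-2^{d+1}\delta$ we have $|\partial_Sf|\le\delta^{-|S|}|f|$ for all $S$. By Taylor's formula, moving the variables by at most $\varepsilon_t$ then changes $f$ by at most $((1+\frac1{2d})^d-1)|f|<|f|$.

There are at most $(2N)^{n+1}$ determinants, and $(2N)^{n+1}2^{d+2}d\,\varepsilon_t\le2^{-t}/N$. ■

Define

$$\rho=\min_{s\in\Delta(B)}\max_i\frac{y^i(s)}{b^i}.$$

An individually rational distribution on $B$ exists exactly when $\rho\le1$. By the minimax theorem there is a probability vector $\alpha$ such that

$$\sum_i\alpha_i\,y^i(a)/b^i\ge\rho\quad\text{for all }a\in B. \tag{5}$$

The next lemma shows that a margin on either side of $\rho=1$ limits how far down the list the players must go.

**Lemma 9** *Let $0<\eta\le1/4$ and $\varepsilon_t<\eta b/3$. The procedure stops by stage $t$ in each of the following cases.*

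*(i) The game is stable at stage $t$, and some $s_0\in\Delta(B)$ satisfies $y^1(s_0)\le\eta h_t$ and $y^i(s_0)\le(1-2\eta)b^i$ for all $i$.*

*(ii) $\rho\ge1+\eta$ and $\eta h_t\ge3b$.*

**Proof.** Let $z$ denote the losses in an arbitrary game consistent with the announcements of stage $t$. Then $z$ is within $\varepsilon_t$ of $y$ on $B_t$, and $z^1>h_t$ on $B\setminus B_t$.

(i) Let $s\in\Delta(B)$ minimize $y^1(s)$ subject to $y^i(s)\le(1-\eta)b^i$ for $i\ge2$. By linear programming duality there is $\lambda\ge0$ with $\lambda_1=1$ such that

$$\lambda\cdot y(a)\ge w:=y^1(s)+(1-\eta)\sum_{i\ge2}\lambda_ib^i\quad\text{for all }a\in B,$$

with equality on the support of $s$. Averaging over $s_0$ gives

$$y^1(s)+\eta\sum_{i\ge2}\lambda_ib^i\le y^1(s_0)\le\eta h_t.$$

Therefore $w\le h_t$, and the support of $s$ lies in $B_t$. Moreover $y^i(s)\le(1-\eta)b^i$ for all $i$, including $i=1$. So $s$ is individually rational in the game $z$.

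Consider the cone of linear functionals on $\mathbb R^{n+1}$ that are nonnegative on all the vectors (4) and vanish on $(1,y(a))$ for $a$ in the support of $s$. It contains $(-w,\lambda)\ne0$. It is pointed, because the vectors (4) span $\mathbb R^{n+1}$. Hence it has an extreme ray. This ray is generated by a functional $q\mapsto\pm\det(q_1,\dots,q_n,q)$, where $q_1,\dots,q_n$ are linearly independent vectors from (4).

Replace $y(a)$ by $z(a)$ for all $a\in B_t$. By stability, the same determinant formula defines a nonzero functional $(-w',\lambda')$ such that

$$\lambda'\ge0,\qquad\lambda'_1h_t\ge w',\qquad\lambda'\cdot z(a)\ge w'\ \text{ for }a\in B_t,$$

with equality in the last condition on the support of $s$. In particular $\lambda'\ne0$, since otherwise $w'=0$ too.

For $a\in B\setminus B_t$ we have $\lambda'\cdot z(a)\ge\lambda_1'h_t\ge w'$. For $a\notin B$, individual rationality gives $\lambda'\cdot z(a)\ge\lambda'\cdot z(s)=w'$. Thus $s$ minimizes $\lambda'\cdot z$ over $\Delta(A)$, so it is Pareto optimal in the game $z$. Since $s$ does not depend on $z$, the procedure stops.

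(ii) Let $\alpha'=(1-\eta/3)\alpha+(\eta/3)e_1$, with $\alpha$ as in (5), and consider the weighted loss $\sum_i\alpha_i'z^i(a)/b^i$. On $B_t$ it is at least $(1-\eta/3)(1+\eta)-\varepsilon_t/b>1$. On $B\setminus B_t$ it exceeds $\eta h_t/(3b)\ge1$. Outside $B$ it equals $1$. So exit is $PIR$ in every consistent game. ■

A scaling argument shows that a small margin is unlikely, whatever the levels are.

**Lemma 10** *For $x>0$ and $0<\gamma<1$, we have $\mathbb P(\gamma x<\rho\le x)\le d(1-\gamma)$.*

**Proof.** Let $S(y)$ be a smallest support of a distribution that attains $\rho(y)$, with ties broken by a fixed order. By Carathéodory's theorem, $|S(y)|\le n+1$.

Suppose that $\rho(y)>0$ and $S(y)=S$. Let $y'$ be obtained by multiplying the vectors $y(a)$, $a\in S$, by some $\sigma\in(0,1)$. In $y'$, the left side of (5), with the same $\alpha$, is at least $\sigma\rho(y)$ on $S$ and strictly larger than $\sigma\rho(y)$ outside $S$. It follows that $\rho(y')=\sigma\rho(y)$, and that every distribution attaining $\rho(y')$ is supported in $S$. Such a distribution attains $\rho(y)$ in $y$, so by minimality its support is $S$. Hence $S(y')=S$.

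For fixed $S$, this map multiplies volume by $\sigma^{n|S|}\ge\sigma^d$, and the images for different $S$ are disjoint. Therefore

$$\mathbb P(\sigma\gamma x<\rho\le\sigma x)\ge\sigma^d\,\mathbb P(\gamma x<\rho\le x).$$

The events on the left are disjoint for $\sigma=1,\gamma,\gamma^2,\dots$. Summing gives $\mathbb P(\gamma x<\rho\le x)\le1-\gamma^d\le d(1-\gamma)$. ■

These lemmas will give the term $bN$. For the term $e^J$ we need an acceptable lottery near the top of player 1's list. The link between random convex hulls and large deviations goes back to Dyer, Füredi and McDiarmid [7]. The next lemma is a comparison of the kind studied by Brazitikos and Chasapis [4], and the nearest-point argument after it is as in Hayakawa, Lyons and Oberhauser [10].

**Lemma 11** *Let $Y$ be uniform on $[0,1]^{n-1}$, let $c\in(0,1]^{n-1}$, and put $J_c=\sum_iI(1-c_i)$. For every nonzero vector $w\ge0$,*

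$$\mathbb P(w\cdot Y\le w\cdot c)\ge\frac{e^{-J_c}}{2(J_c+n)}.$$

**Proof.** Let $F$ be the distribution function of $w\cdot Y$, let $x=w\cdot c$, and write $F(x)=e^{-r}$. We may assume $r>0$.

By the Brunn–Minkowski inequality, $F^{1/(n-1)}$ is concave on $[0,\infty)$, and it vanishes at $0$. A supporting line at $x$ therefore has slope in $(0,F(x)^{1/(n-1)}/x]$. It follows that for some $0<\theta\le(n-1)/x$ we have $F(z)\le F(x)e^{\theta(z-x)}$ for all $z\ge0$.

Use this bound for $z\le x+r/\theta$, and $F\le1$ beyond that point. By the definition of $I$,

$$e^{-J_c}\le\mathbb Ee^{\theta(x-w\cdot Y)}=\theta\int_0^\infty F(z)e^{\theta(x-z)}dz\le e^{-r}(n+r).$$

Hence $r\le J_c+\ln(n+r)\le J_c+(n+r)/2$. So $n+r\le2(J_c+n)$, and substituting this in the display proves the lemma. ■

**Lemma 12** *Let $K=\lceil40n\ell^2e^J\rceil$ and suppose that $4K\le bN$. With probability at least $1-2/N$, some $s_0\in\Delta(B)$ satisfies $y^1(s_0)\le2K/N$ and $y^i(s_0)\le(1-1/n)b^i$ for all $i$.*

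**Proof.** By Chernoff's bound, with probability at least $1-e^{-K/4}\ge1-1/N$ there are at least $K$ profiles with $y^1(a)\le2K/N$. Note that $2K/N\le(1-1/n)b$. Condition on player 1's losses and fix $K$ such profiles. The other players' losses at them are independent uniform points $Y_1,\dots,Y_K\in[0,1]^{n-1}$.

Put $c=((1-1/n)b^i)_{i\ge2}$ and $Q=\{x\in\mathbb R^{n-1}:x\le c\}$. It suffices to show that the convex hull of the points meets $Q$ with probability at least $1-1/N$. Claim 1(c) gives $J_c\le J+1$, and $J\le\ln N$ by assumption. So the bound in Lemma 11 is at least $\beta=e^{-J}/(17\ell)$.

If the hull misses $Q$, let $w$ be the shortest vector in $\mathrm{Conv}\{Y_1,\dots,Y_K\}-Q$. Then $w\ge0$, $w\ne0$, and $w\cdot Y_j>w\cdot c$ for all $j$. By Carathéodory's theorem, some $n$ of the points define the same shortest vector $w$. For any fixed $n$ indices, the remaining points are independent of the vector that those $n$ points define. So the probability of missing $Q$ is at most

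$$\binom Kn(1-\beta)^{K-n}\le N^ne^{-\beta K/2}\le1/N. \qquad ■$$

**Proof of Theorem 7.** Let $p_t$ be the probability that the procedure has not stopped after stage $t$, with $p_0=1$. We claim that

$$p_t\le10\,d\,bN\,2^{-t}. \tag{6}$$

Put $\eta=3bN2^{-t}$. If $\eta>1/4$, the right side of (6) exceeds one. Otherwise Lemma 9 applies, since $\eta h_t=3b$ and $\varepsilon_t<2^{-t}/N\le\eta b/3$. In a stable game the procedure then stops by stage $t$ unless $1-2\eta<\rho<1+\eta$. Lemmas 8 and 10 give $p_t\le3d\eta+2^{-t}/N$, which proves (6). In particular, the procedure stops with probability one.

Lemmas 8 and 12, together with Lemma 9(i) for $\eta=1/(2n)$, give a second bound:

$$p_t\le3/N\qquad\text{if }4K\le bN\text{ and }2^t\ge4nK. \tag{7}$$

Stage $t$ takes at most $1+|B_t|(\ell+1+n(t+7n\ell))$ bits. By (6) and $|B_t|\le N$, the stages $t>3\ell$ contribute $O(n^4\ell)$ bits in expectation.

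At a stage $t\le3\ell$, each listed profile costs $O(n^2\ell)$ bits. The size $|B_t|$ is binomial with mean $m_t=\min\{2^t,N\}$, and

$$|B_t|\le2m_t+\frac{(|B_t|-m_t)^2}{4m_t}.$$

So the expected number of profiles announced at stage $t$, counted as zero if the stage is not reached, is at most $2m_tp_{t-1}+1/4$. The total expected cost is therefore

$$O\big(n^2\ell(X+\ell)+n^4\ell\big),\qquad\text{where }X=\sum_{t=1}^{3\ell}m_tp_{t-1}.$$

If $4K\le bN$, then $T=e^J$, and (7) gives $X\le16nK+9\ell=O(n^2\ell^2T)$. If $4K>bN$, then $bN=O(n\ell^2T)$, and (6) gives $X=O(n^2\ell\,bN)=O(n^3\ell^3T)$. In both cases the cost is $O(n^5\ell^4T)$. ■

Theorems 6 and 7, with Claim 1(a), give the following for the action sets of [2, Theorem 4].

**Corollary 13** *Suppose that every player has two actions besides exit, and that all have the same level $v$. For fixed $v\in[0,1)$,*

$$\log_2(1+ECC)=n\min\{1,\ I(v)/\ln2\}+O(\log n).$$

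*If $v=v_n$ varies with $n$ and stays bounded away from $1$, then $ECC$ is polynomial in $n$ if and only if $v_n\le\frac12+O(\sqrt{(\log n)/n})$.*

The exponent reaches $1$ at the solution $v^*\approx0.815$ of $I(v^*)=\ln2$. For fixed $v\in[v^*,1)$, Theorem 6 gives $\Omega(2^n)$. So the worst-case bound of [2] holds there, up to a constant, on average and with independent payoffs.

## 5 Comments

**1. Procedures that may err.** The proof of (3) applies to every procedure. If $4K\le bN$, Lemma 12 shows that exit is dominated with probability at least $1-2/N$. In that range, reaching $PIR$ with probability $\delta$ already takes at least $((\delta-2/N)T-2)/28$ bits in expectation. In the setting of Corollary 13, the exponent for fixed $v<v^*$ is thus unchanged if any constant error probability below one is allowed.

For fixed $v>v^*$ the situation is different. By Chernoff's bound, exiting at once is $PIR$ with probability at least $1-2^ne^{-nI(v)}$, which tends to one. The exponential cost in that range comes from having to be certain.

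**2. Pure outcomes.** Lotteries are essential for the polynomial bound. In the setting of Corollary 13, fix $0<v\le1/2$ and apply Lemma 4 with the uniform density on $[v,1]$. A procedure reaches an individually rational pure profile in $B$ with probability at most $(1-v)^n(2+5C/(1-v))$. Exit is dominated with probability tending to one. Hence reaching a pure $PIR$ outcome with constant probability takes $\Omega((1-v)^{-n})$ bits, whereas $O(n^9)$ bits suffice for a distribution.

**3. Other priors.** The proof of Theorem 3 works for every prior under which the players' rankings of $B$ are strict, independent and uniformly random. The upper bound uses the uniform distribution of payoffs in several places, and we do not claim the formula for $T$ under other distributions. We have not tried to optimize the factor $n^5\ell^4$.
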